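# Recommendations with Lopsided Comparison Data: Sharp Limits on Warm Starts for Nonconvex Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a low-rank user-item utility matrix from random Bradley–Terry comparisons. Sankagiri, Etesami and Grossglauser showed that projected gradient descent on the factorized likelihood converges from a warm start. Their conditions on the start and on the sample size are exponential in the largest utility gap $B$. We prove that both exponentials are unavoidable, and we determine their exponents. With $N$ users, $N$ items and $m$ noiseless comparisons, the worst-case squared radius of convergence is $e^{-B}m/N^2$ until $m$ reaches $Ne^B$. It then jumps to $e^{-B}$, and further data do not enlarge it. Outside this radius the algorithm can amplify its error. Even with unlimited data, a start with squared error $\varepsilon$ can end at squared error $\varepsilon^2e^B$, and this is the worst that can happen. In particular, accuracy $e^{-B/2}$ can be lost almost entirely. The bounds match up to factors polynomial in $B$ and $\log N$, and the examples are explicit matrices of rank two or three.

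## 1 Introduction

A recommender system can learn about its users by asking which of two items they prefer. In the standard model, users and items have low-dimensional features, utilities are inner products of features, and the log-odds of a choice is a difference of utilities. Some choices are close calls. Others are lopsided, because the user has a clear favourite. The *dynamic range* $B$, which bounds the log-odds, measures how lopsided a choice can be.

The features are usually fitted by gradient descent on a nonconvex likelihood. Sankagiri, Etesami and Grossglauser (2025), henceforth SEG, gave the first recovery guarantee for this method. For noiseless data on $n$ users and items, they prove linear convergence from squared relative error $\tau/50$, given $O((\mu r\kappa/\tau)^2n\log n)$ comparisons. Here $r$ is the rank, $\mu$ the incoherence and $\kappa$ the condition number. The parameter $\tau$ is a curvature ratio of the link function, and for the logistic link it is exponentially small in the range.

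One might suspect that $\tau$ is an artefact of the proof. A noiseless observation determines the utility difference exactly, however large that difference is. Moreover, the simulations of SEG converge from far outside the guaranteed region. We ask how far the dependence on the link can be reduced.

This paper determines the answer. Take $N\ge e^B$ users and as many items, and ignore factors polynomial in $B,\mu,r,\kappa$ and $\log N$. Let $\varepsilon$ be the squared relative error of the start.

| Regime | Worst-case behaviour |
|---|---|
| $N\ll m\ll Ne^B$ | Every start converges exactly when $\varepsilon\ll e^{-B}m/N^2$. |
| $m\gg Ne^B$ | Every start converges exactly when $\varepsilon\ll e^{-B}$. |
| $m\gg Ne^{5B}$ and $e^{-B}\ll\varepsilon\ll e^{-B/2}$ | The largest limiting error is $\varepsilon^2e^B$. |

Thus the squared radius jumps by a factor of $N$ when each user has made about $e^B$ comparisons. The last row shows that refining an estimate by likelihood descent can make it exponentially worse. For noiseless data, these effects come from the choice of loss: all three disappear if one inverts the link and uses least squares.

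## 2 Related Work

### 2.1 On Matrix Completion and Low-Rank Recovery

The local analysis of factorized gradient descent was developed by Keshavan et al. (2010), Tu et al. (2016) and Zheng and Lafferty (2016), among others. Cai et al. (2026) obtain sample sizes linear in the rank for Riemannian methods. For nonlinear losses, Bi and Lavaei (2020) give neighbourhoods free of spurious minima, with an application to one-bit completion. Cui and Xu (2026) and Huang and Gu (2026) prove local convergence without regularization. These nonlinear results are sufficient conditions that deteriorate with the curvature ratio of the loss.

On the negative side, unequal weights can create local minima (Srebro and Jaakkola, 2003), as can designed observation patterns (Yalcin et al., 2021). The closest earlier lower bound is due to Zhang and Zhang (2020). They find the exact restricted isometry constant at which an adversarial sensing operator can make a given point critical. They also note that excluding nearby critical points leaves open the possibility of ending at a worse point than the start. In our setting the measurements are uniformly random and the link is fixed, so the curvature must be shaped by the ground truth itself.

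### 2.2 On Learning From Comparisons

Rendle et al. (2009) fitted factorized models to comparisons. Park et al. (2015) and Negahban et al. (2018) analysed convex relaxations. Li et al. (2026) combine a low-rank initializer with likelihood refinement under bounded scores. We use the model and algorithm of SEG. We know of no earlier lower bound on the radius of convergence in this model, or of an earlier sharp bound on error amplification.

### 2.3 Our Technical Contributions

The likelihood barely registers a change in a lopsided comparison, so large utilities behave like missing entries. We choose a matrix for which the remaining entries admit two branches of low-rank completions, very close to each other. Descent cannot pass from one branch to the other. Additional users then magnify the small difference between the branches. Viewing completions as flexes of a structure follows Singer and Cucuringu (2010).

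To follow the algorithm far from the truth, we show that its two successive projections amount to ordinary projected descent on a modified objective. For the matching upper bounds, we keep one concentration lemma of SEG. We replace their spectral estimate of the quartic term by edge counting in the style of Feige and Ofek (2005).

## 3 Model

### 3.1 The Data Generation Process

There are $n_1$ users and $n_2$ items. The utility matrix $X^*\in\mathbb R^{n_1\times n_2}$ has rank $r$, zero row sums, and singular values $\sigma_1^*\ge\dots\ge\sigma_r^*>0$. For a triple $(u;i,j)$, put $z^*=x^*_{ui}-x^*_{uj}$. The link is $g(z)=1/(1+e^{-z})$.

The dataset has $m$ independent uniform triples with $i\ne j$. *Noiseless* outcomes are $w_k=g(z_k^*)$. *Binary* outcomes are independent Bernoulli variables with these means.

### 3.2 Notation

Write $n=n_1+n_2$, $n_{\min}=\min\{n_1,n_2\}$ and $\gamma=2/(n_1(n_2-1))$. The letters $c,C$ denote positive absolute constants.

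A candidate $Z=(U,V)\in\mathbb R^{n\times r}$ stacks user and item features. On a triple it predicts $z=\langle U_u,V_i-V_j\rangle$, with residual $d=z-z^*$. If $X=P\Sigma P'^T$ is an SVD with $r$ columns, its *balanced factorization* is $Z(X)=(P\Sigma^{1/2},P'\Sigma^{1/2})$. Set $Z^*=Z(X^*)$.

### 3.3 The Loss Function

Let $\varphi(z)=\log(1+e^z)$ and $D=\operatorname{diag}(I_{n_1},-I_{n_2})$. The negative log-likelihood, shifted to vanish at $Z^*$, and the objective are

$$\mathcal L(Z)=\frac1m\sum_k\big[\varphi(z_k)-\varphi(z_k^*)-w_kd_k\big],\qquad f(Z)=\mathcal L(Z)+\frac\lambda4\|Z^TDZ\|_F^2 .$$

For noiseless data the summand is $\ell(z)=\varphi(z)-\varphi(z^*)-g(z^*)d\ge0$.

### 3.4 Important Parameters

Let $\kappa=\sigma_1^*/\sigma_r^*$. Let $R=\|Z^*\|_{2,\infty}^2$ be the largest squared row norm, and let $\mu=nR/\|Z^*\|_F^2$. The *range* is $\max|z^*|$, which is at most $2R$. Throughout, $B$ is an upper bound on the range. For the logistic link, the parameter of SEG is $\tau=4g'(24R)$.

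### 3.5 Symmetries in the Problem

Let $\Phi$ be the closest point to $Z$ of the form $Z^*O$ with $O$ orthogonal. Define

$$\Delta=Z-\Phi,\qquad \mathcal E(Z)=\|\Delta\|_F^2/\sigma_r^*,\qquad \mathcal B(\varepsilon)=\{Z:\mathcal E(Z)\le\varepsilon\}.$$

Shifts of the item features are removed by projecting onto $\mathcal H=\{(U,V):\mathbf 1^TV=0\}$.

## 4 Algorithm and Results

Given a start $Z^{\rm in}$, let $\mathcal C=\{Z:\|Z\|_{2,\infty}\le\frac43\sqrt{\mu/n}\,\|Z^{\rm in}\|_F\}$. The algorithm of SEG is

$$W^0=\mathcal P_{\mathcal C}(Z^{\rm in}),\qquad Z^t=\mathcal P_{\mathcal H}(W^t),\qquad W^{t+1}=\mathcal P_{\mathcal C}\big(Z^t-\eta\nabla f(Z^t)\big).$$

Call $(\lambda,\eta)$ *admissible* if $0\le\lambda\le\gamma e^{-B}$ and $0<\eta\le c_0n_{\min}/(1+R)$, where $c_0$ is a small absolute constant. On our examples this includes the choices of SEG. Call a start *trapped* if $\inf_t\mathcal E(Z^t)>0$ for all admissible $(\lambda,\eta)$.

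In the two lower bounds, $n_1=n_2=N$ and every instance has range in $[B-1,B]$.

**Theorem 4.1 (radius and sample size).** There is a constant $C$ such that the following hold for noiseless data and all $B\ge C$.

**(a)** Let $12\mid N$. There are a rank-two instance with $\mu,\kappa\le C$ and $R\le CB$, and a fixed start in $\mathcal B(B^Ce^{-B})$, with the following property. For each $m\ge e^BN\log N$, the start is trapped with probability at least $1-1/N$.

**(b)** Let $2\le K\le B-1$ and $Q=Ke^{(B-1)/K}$. Suppose that
$$CN\log N\le m\le\min\{Q^{-C}e^BN,\ N^2\}.$$
There is a rank-two instance with $\mu\le CK^2$, $\kappa\le CK$ and $R\le CKB$ for which, with probability at least $1-C(m/N^2)^{1/5}$, the ball $\mathcal B(Q^Ce^{-B}m/N^2)$ contains a trapped start.

In (b), the choice $K=B-1$ gives $Q\le3B$. A large constant $K$ instead keeps $\mu$ and $\kappa$ bounded, and loses only $O(B/K)$ in the exponent.

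**Theorem 4.2 (error amplification).** There is a constant $C$ such that the following holds for $B\ge C$, $\varepsilon\ge B^Ce^{-B}$ and $5\mid N$. There are a rank-three instance with $\mu,\kappa\le C$ and $R\le CB$, and a fixed start in $\mathcal B(\varepsilon)$, with the following property. Given $m\ge e^{5B}N\log N$ noiseless or binary comparisons, with probability at least $1-1/N$, all admissible $(\lambda,\eta)$ give
$$\liminf_{t\to\infty}\mathcal E(Z^t)\ge B^{-C}\min\{1,\varepsilon^2e^B\}.$$

The next result shows that the exponents of the two radii, the sample threshold and the amplified error are exact.

**Theorem 4.3 (matching upper bounds).** Consider any instance with noiseless data, and let $\delta\in(0,1)$. Put $\xi_0=e^{-B}/(8+28R)$ and $\Lambda=\log(n/\delta)$. Take $\lambda=\xi_0\gamma$, an admissible $\eta$, and $m\ge C\mu r\kappa^2n\Lambda$. With probability at least $1-\delta$, the following hold for all $\varepsilon$ and all $Z^{\rm in}\in\mathcal B(\varepsilon)$.

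**(a)** If $\varepsilon\le c\,\xi_0\min\{1,m/(n^2\Lambda)\}$, then $\mathcal E(Z^t)\le(1-\eta\xi_0\gamma\sigma_r^*/8)^t\varepsilon$ for all $t$.

**(b)** If $m\ge C\mu r\kappa n\Lambda/\xi_0$, the same conclusion holds for all $\varepsilon\le c\,\xi_0$.

**(c)** If $m\ge C\mu r\kappa n\Lambda/\xi_0$ and $\varepsilon\le c\sqrt{\xi_0}$, then $\mathcal E(Z^t)\le\varepsilon+C\varepsilon^2/\xi_0$ for all $t$.

We note three consequences.

First, powers of $\tau$ are needed in the guarantee of SEG. Since $\log(1/\tau)=24R+O(1)$, Theorem 4.1(a) rules out the radius $\tau^c$ for a small constant $c$. For the sample size, take $K$ a large constant in part (b), $N=\lceil e^{C'B}\rceil$ with $C'$ large, and $m=\lfloor e^{B/2}N\rfloor$. Then $\mathcal B(\tau/50)$ contains a trapped start with high probability, although $\mu,r,\kappa$ are bounded and $m\ge\tau^{-c}n\log n$. This start depends on the data. The bound therefore applies to guarantees that are uniform over starts, which is what the proof of SEG provides.

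Second, Theorem 4.3 improves the sample size of SEG. For fixed $R$ it is linear in $\mu r$, as their experiments on the rank suggested.

Third, with noiseless data one can compute $z_k^*=g^{-1}(w_k)$ and replace $\ell$ by $d^2/8$. Theorem 4.3 then holds with $\xi_0=1/8$, so no exponential remains (Appendix E).

## 5 Proof Outline

The first lemma collects facts about the sample. Define $q_k=\langle\Delta_u,\Delta_i-\Delta_j\rangle$ for the $k$th triple, and $\mathcal Q=\frac1m\sum_kq_k^2$.

**Lemma 5.1.** If $m\ge C\mu r\kappa^2n\Lambda$, where $\Lambda=\log(n/\delta)$, the following hold with probability at least $1-\delta$. Each user and item occurs in at most $5m/n_{\min}$ triples. For all $Z\in\mathcal H$,

$$\mathcal Q\le C\Big(\gamma\|\Delta\|_F^2+\frac\Lambda m\|\Delta\|_{2,\infty}^2\Big)\|\Delta\|_F^2,\tag{1}$$

$$\frac1m\sum_kd_k^2+\frac\gamma4\|Z^TDZ\|_F^2\ge\frac\gamma4\sigma_r^*\|\Delta\|_F^2-\mathcal Q-\frac\gamma4\|\Delta\|_F^4.\tag{2}$$

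**Following the Iterates.** Define
$$\Psi(W)=f(\mathcal P_{\mathcal H}W)+\frac1{2\eta}\|W-\mathcal P_{\mathcal H}W\|_F^2 .$$
By *the path* we mean the polygonal curve through $W^0,W^1,\dots$. At a point $W$ of the path, we write $Z=\mathcal P_{\mathcal H}W$.

**Lemma 5.2.** Assume the degree bound of Lemma 5.1, $Z^{\rm in}\in\mathcal B(1/50)$, $0\le\lambda\le\gamma$ and an admissible $\eta$. Then $\Psi\le\Psi(W^t)$ on the part of the path after $W^t$. Every limit point $W$ of $(W^t)$ satisfies $\langle\nabla\Psi(W),W'-W\rangle\ge0$ for all $W'\in\mathcal C$. For noiseless data, $\eta\|\nabla f\|_F^2\le f$ on $\mathcal P_{\mathcal H}\mathcal C$.

**Building a Trap.** All our examples contain the rank-two matrix

$$M(s,s')=\begin{pmatrix}0&1&K+s\\1&K^{-2}&K^{-1}\\K+s'&K^{-1}&1-ss'K^{-2}\end{pmatrix}=\begin{pmatrix}1&0\\0&1\\-s'K^{-2}&K+s'\end{pmatrix}\begin{pmatrix}0&1&K+s\\1&K^{-2}&K^{-1}\end{pmatrix}.\tag{3}$$

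The truth is $M(a,a)$ and the start is $M(-a,-a)$. They differ only in the two large entries.

**Lemma 5.3.** Let $0<a\le1$, $K\ge2$ and $L\ge K+1$. Suppose that a $3\times3$ matrix $M'$ has entries bounded by $L$ and $|\det M'|\le\zeta$. Suppose also that it is within $\zeta$ of $M(a,a)$ in every position except $(1,3)$ and $(3,1)$. Then
$$\big|(M'_{13}-K)(M'_{31}-K)-a^2\big|\le15K^2L^2\zeta .$$

To change the sign of $M'_{13}-K$, one must therefore move a small entry by about $a^2$, at a loss of about $a^4$. The start has loss only $e^{-B}a^2$, so it is trapped once $a^2\gg e^{-B}$.

For sparse data we flip the sign for just one user and one item. A single comparison between them provides the barrier. It competes with about $m/N$ lopsided comparisons, which gives the condition $a^2\gg e^{-B}m/N$.

**Amplifying the Error.** For Theorem 4.2 we add two nearly identical user types. The rank constraint then converts the trapped error $a$ into an error of about $a^2e^{B/2}$ in their utilities. The start does not have this larger error, but we show that every limit point is at least that far from the truth.

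**Showing Optimality.** The distance to the truth can grow only when the loss is at most of the order of the fourth power of that distance. The loss is then of order $\varepsilon^2$ for ever after, which confines the error to $\varepsilon^2e^B$.

## 6 Conclusion

We determined the exponential cost of lopsided comparisons for warm-started likelihood descent. The examples are worst-case instances, and they do not settle the behaviour of random initialization. The amplified error concerns the features, while the predicted choice probabilities remain accurate on average. It is open whether the start in Theorem 4.1(b) can be chosen independently of the data, and whether similar traps exist in rank one.

## A Helper Lemmas

### A.1 The Loss of One Comparison

**Lemma A.1.** With $d=z-z^*$ and $\omega=e^{-|z^*|}$:

1. $\dfrac{\omega d^2}{4(2+|d|)}\le\ell\le\min\{\tfrac18,\ \omega e^{|d|}\}\,d^2$.
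2. $\ell'd\ge\ell+2\ell'^2$ and $\ell\ge2\ell'^2$.
3. $|\ell'|\le2\ell+\sqrt{2\omega\ell}$ and $g'(z)\le2\omega+3\ell$.

*Proof.* We have $\ell''=g'\le1/4$ and $\omega/4\le g'(z^*)\le\omega$, and $\log g'$ is 1-Lipschitz. Integrating twice and using $e^{-y}-1+y\ge y^2/(2+y)$ for $y\ge0$ gives part 1.

Put $y_0=g(z^*)$ and $y_1=g(z)$, so that $\ell'=y_1-y_0$. A change of variables gives
$$\ell=\int_{y_0}^{y_1}\frac{y-y_0}{y(1-y)}\,dy,\qquad \ell'd-\ell=\int_{y_0}^{y_1}\frac{y_1-y}{y(1-y)}\,dy .$$
Part 2 follows from $y(1-y)\le1/4$.

For part 3, assume by symmetry that $z^*\le0$, so that $y_0\le\omega$. The first integral gives $\ell'^2\le2\ell(\omega+|\ell'|)$, which implies the bound on $|\ell'|$. Finally, $g'(z)\le y_1\le\omega+|\ell'|\le2\omega+3\ell$. ∎

### A.2 Balanced Factorizations

**Lemma A.2.** Let $X\in\mathbb R^{N\times N}$ have rank at most $r$ and zero row sums.

1. $Z(X)$ lies in $\mathcal H$ and has zero regularizer, and $\mathcal E(Z(X))$ is continuous in $X$.
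2. Equal rows or columns of $X$ give equal rows of $Z(X)$. If $X$ has rank $r$, then $\|Z(X)\|_{2,\infty}^2\le N\max|x_{ui}|^2/\sigma_r(X)$.
3. If $\|X-X^*\|_F\le\sigma_r^*/2$, then $\mathcal E(Z(X))\le5\|X-X^*\|_F^2/\sigma_r^{*2}$.
4. Every $Z\in\mathcal B(1)$ satisfies $\|UV^T-X^*\|_F\le3\sigma_1^*\sqrt{\mathcal E(Z)}$.

*Proof.* For continuity, note that $Z(X)Z(X)^T$ has blocks $(XX^T)^{1/2}$, $X$, $X^T$ and $(X^TX)^{1/2}$, while
$$\|\Delta\|_F^2=\operatorname{tr}ZZ^T+\|Z^*\|_F^2-2\operatorname{tr}(Z^{*T}ZZ^TZ^*)^{1/2}.$$
The rest of part 1 is immediate. Part 2 follows from $P\Sigma^{1/2}=XP'\Sigma^{-1/2}$ and its analogue for items. Part 3 is Lemma 5.14 of Tu et al. (2016), whose constant is $2/(\sqrt2-1)<5$. Part 4 follows by expanding $Z=\Phi+\Delta$. ∎

### A.3 Bounds on the Iterates

All our starts lie in $\mathcal B(1/50)$, so $\|\Delta(Z^{\rm in})\|_F\le\|Z^*\|_F/10$. The row bound defining $\mathcal C$ is therefore between $1.2\sqrt R$ and $1.5\sqrt R$. Hence $\mathcal C$ contains every $Z^*O$, and on $\mathcal P_{\mathcal H}\mathcal C$,

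$$\|Z\|_{2,\infty}\le3\sqrt R,\qquad |z|\le5R,\qquad |d|\le7R,\qquad \ell\ge\frac{e^{-|z^*|}d^2}{8+28R}.\tag{4}$$

Suppose in addition that the start is the balanced factorization of a matrix with zero row sums, and that $\|\Delta(Z^{\rm in})\|_{2,\infty}\le\sqrt R/10$. Then it lies in $\mathcal C\cap\mathcal H$, so

$$W^0=Z^{\rm in},\qquad \Psi(W^0)=\mathcal L(Z^{\rm in}).\tag{5}$$

## B Initial Lemmas

### B.1 Proof of Lemma 5.1

A binomial variable $Y$ satisfies $\Pr(Y\ge2\mathbb EY+y)\le e^{-y}$. A union bound gives the degree bound with probability at least $1-\delta/3$.

For nonempty sets $S$ of users and $T$ of items, apply the same inequality with $y=3(|S|+|T|)\Lambda$. With probability at least $1-\delta/3$, simultaneously for all $S$ and $T$,
$$\#\{k:u_k\in S,\ i_k\in T\}\le\gamma m|S||T|+3(|S|+|T|)\Lambda,$$
and likewise with $j_k$ in place of $i_k$.

Let $y_v=\|\Delta_v\|^2$ for each row $v$. Apply the last bound to $S=\{u:y_u>s\}$ and $T=\{i:y_i>s'\}$, and integrate over $s,s'\in[0,\|y\|_\infty]$. This gives
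$$\frac1m\sum_ky_{u_k}y_{i_k}\le\gamma\|y\|_1^2+\frac{3\Lambda}m\|y\|_\infty\|y\|_1 .$$
Since $q_k^2\le2y_{u_k}(y_{i_k}+y_{j_k})$, inequality (1) follows.

For (2), put $A=\Phi_U^T\Delta_U$ and $A'=\Phi_V^T\Delta_V$. We use Lemma 5.4 of SEG with accuracy $1/2$. It states that if $m>384\mu r\kappa^2n\log(3n/\delta)$, then with probability at least $1-\delta/3$, every $Z\in\mathcal H$ satisfies
$$\frac1m\sum_k(d_k-q_k)^2\ge\gamma\Big(\tfrac12\sigma_r^*\|\Delta\|_F^2+2\operatorname{tr}(AA')\Big).$$

By optimality of $\Phi$, the matrix $A+A'=\Phi^T\Delta$ is symmetric. Thus $A$ and $A'$ have opposite skew parts. If $H$ is the symmetric part of $A-A'$, it follows that $\operatorname{tr}(AA')\ge-\|H\|_F^2/4$. Also $Z^TDZ=2H+\Delta^TD\Delta$, so $\|Z^TDZ\|_F^2\ge2\|H\|_F^2-\|\Delta\|_F^4$. Combining these with $d_k^2\ge\frac12(d_k-q_k)^2-q_k^2$ gives (2). ∎

### B.2 Proof of Lemma 5.2

For a direction $Y$, let $\dot z_k=\langle Y_u,V_i-V_j\rangle+\langle U_u,Y_i-Y_j\rangle$. By (4) and the degree bound,
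$$\frac1m\sum_k\dot z_k^2\le CR\|Y\|_F^2/n_{\min}.$$
The second derivative of $\mathcal L$ in direction $Y$ is
$$\frac1m\sum_k\big[g'(z_k)\dot z_k^2+2(g(z_k)-w_k)\langle Y_u,Y_i-Y_j\rangle\big].$$
The Hessian of the regularizer has norm at most $3\lambda\|Z\|_F^2\le CR/n_{\min}$. For small $c_0$, we therefore have $\nabla^2f\preceq I/\eta$ on $\mathcal P_{\mathcal H}\mathcal C$. The two terms of $\Psi$ depend on orthogonal components of $W$, so $\nabla^2\Psi\preceq I/\eta$ on $\mathcal C$.

For $Z\in\mathcal H$, the item rows of $\nabla f(Z)$ sum to zero. Hence $W-\eta\nabla\Psi(W)=Z-\eta\nabla f(Z)$, and the algorithm is projected gradient descent for $\Psi$ on the compact convex set $\mathcal C$. The projection inequality and the Hessian bound give, for $0\le s\le1$,
$$\Psi\big(W^t+s(W^{t+1}-W^t)\big)\le\Psi(W^t)-\frac{s-s^2/2}{\eta}\|W^{t+1}-W^t\|_F^2 .$$
This proves the first claim and shows that the steps tend to zero. Limit points are thus fixed points, which gives the second claim.

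For noiseless data, Cauchy–Schwarz and Lemma A.1(2) give $\|\nabla\mathcal L\|_F^2\le CR\mathcal L/n_{\min}$. The gradient of the regularizer is $\lambda DZ(Z^TDZ)$, whose squared norm is at most $(CR/n_{\min})\lambda\|Z^TDZ\|_F^2$. The third claim follows. ∎

### B.3 Proof of Lemma 5.3

Reset the seven controlled entries to those of $M(a,a)$. The determinant changes by at most $14L^2\zeta$, and it becomes $K^{-2}\big(a^2-(M'_{13}-K)(M'_{31}-K)\big)$. ∎

## C Lower Bounds on the Radius

### C.1 Conventions

A *template* has rows indexed by user types $b\ge1$ and columns indexed by item types $l\ge1$. We add an item type $0$ whose column is zero. To obtain a utility matrix, we assign types to users and items, fill in the entries, multiply by $h=(B-1)/K$, and subtract row means.

Each row of our templates has at most one entry near $K$, which marks that user type's *favourite* item type. All other entries lie in $[0,1]$. A triple is *lopsided* if exactly one of its items has the user's favourite type, and *close* otherwise. Close triples have $|z^*|\le h$, and lopsided triples have $|z^*|\ge B-1-h$.

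Let $Q=Ke^h$. We write $x\lesssim y$ if $x\le Q^Cy$, and $O^*(y)$ for a term of absolute value $\lesssim y$. Each construction has an exponent $p$, and **the hidden exponents never depend on $p$**. We take $p$ to be a large absolute constant, and choose the constants in the theorems afterwards.

Every instance below has $R\lesssim1$. By (4) and Lemma A.1(1),

$$\begin{gathered}d^2\lesssim\ell\ \text{ on close triples},\qquad d^2\lesssim e^B\ell\ \text{ on all triples},\\ \ell\lesssim e^{-B}d^2\ \text{ on lopsided triples with }|d|\le2.\end{gathered}\tag{6}$$

Finally, let $\bar U_b$ and $\bar V_l$ be the feature averages over a type. Put $\bar M_{bl}=\langle\bar U_b,\bar V_l-\bar V_0\rangle$. The matrix $\bar M$ has rank at most $r$, and its entries are $O^*(1)$ along the path.

### C.2 Proof of Theorem 4.1(a)

Take $K=B-1$, so that $h=1$ and $B\le Q\le3B$. Set $a=Q^pe^{-B/2}$. Build $X^*$ from $M(a,a)$, with three equal user types and four equal item types.

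As $B\to\infty$, the matrix $M(a,a)/K$ tends to a fixed matrix of rank two. Subtracting row means preserves this rank, because column $0$ is zero. Hence $\sigma_1^*$ and $\sigma_2^*$ are of order $NB$. The rows of $Z^*$ are constant on types, so $\mu,\kappa\le C$ and $R$ is of order $B$.

Start at the balanced factorization built from $M(-a,-a)$. By Lemma A.2(2,3), both $\mathcal E(Z^{\rm in})$ and $\|\Delta(Z^{\rm in})\|_{2,\infty}^2$ are at most $Ca^2$, so (5) holds. Only lopsided triples have nonzero residuals.

Work on the event of Lemma 5.1 with $\delta=1/(2N)$. Lemma 5.2 and (6) show that $\mathcal L\lesssim e^{-B}a^2$ along the path. Therefore

$$\frac1m\sum_{k\text{ close}}d_k^2\lesssim e^{-B}a^2,\qquad \frac1m\sum_kd_k^2\lesssim a^2.\tag{7}$$

Let $X=UV^T$ and $x=\mathcal E(Z(X))$. While $x$ is below a small constant, Lemma A.2(2,4) gives $\|Z(X)\|_{2,\infty}\lesssim1$. Apply (1) and (2) to $Z(X)$, which has the same residuals as $Z$ and zero regularizer. Since $\Lambda/m\le Ce^{-B}/N$, we obtain $\frac1m\sum_k d_k^2\ge cB^2x$. Then (7) gives $x\lesssim a^2$. By continuity this bound holds along the whole path, and so $\|X-X^*\|_F\lesssim Na$.

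Fix one of the seven non-favourite positions $(b,l)$. Let $A_k=\mathbf e_u(\mathbf e_i-\mathbf e_j)^T$ if triple $k$ has types $(b;l,0)$, and $A_k=0$ otherwise. These matrices have norm at most $\sqrt2$, and both their second moments have norm at most $4/N$. The matrix Bernstein inequality (Tropp, 2015, Corollary 6.2.1) gives
$$\Pr\Big(\Big\|\frac1m\sum_kA_k-\mathbb EA_1\Big\|_2\ge y\Big)\le2N\exp\Big(-\frac{my^2/2}{4/N+y}\Big).$$
With probability at least $1-1/(2N)$, all seven deviations are thus at most $Ce^{-B/2}/N$.

Now $\langle\mathbb EA_1,X-X^*\rangle$ equals $\bar M_{bl}-M(a,a)_{bl}$ times a probability of at least $1/48$. The matrix $X-X^*$ has rank at most four, so its nuclear norm is $\lesssim Na$. Together with (7), this gives
$$|\bar M_{bl}-M(a,a)_{bl}|\lesssim ae^{-B/2}=Q^{-p}a^2 .$$

Since $\det\bar M=0$, Lemma 5.3 shows that $\bar M_{13}-K$ never vanishes on the path. It starts at $-a$, so it stays negative. Its true value is $a$, so the start is trapped. ∎

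### C.3 Proof of Theorem 4.1(b)

**The instance.** Put
$$a^2=Q^{2p}e^{-B}m/N,\qquad \rho=Q^{-p}a^2,\qquad n_0=\lceil(N^2/m)^{3/5}\rceil .$$
The hypotheses ensure that $a\le Q^{-p}$, that $N$ is large, and that $n_0\le2N^{3/5}$.

Use the template $M(a,a)$. Give type 3 to $n_0$ users and $n_0$ items, and call them *rare*. Split the other users and items as evenly as possible among the other types. We call these the *frame*.

The frame, with its own row means subtracted, is a rank-two instance with singular values of order $Nh$ and bounded incoherence. All its triples are close. Restricting to the frame and centering cannot increase singular values, so $\sigma_2^*\ge cNh$. Also $\sigma_1^*\le NB$. With Lemma A.2(2), this gives
$$ch\le R\le ChK^2,\qquad \kappa\le CK,\qquad \mu\le CK^2 .$$

**The sample.** Call a data point *special* if at least two of its three indices are rare. We ignore the order of the two items, and require the following events.

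1. All degrees are at most $5m/N$. There are $m'\ge m/2$ data points inside the frame, and they satisfy Lemma 5.1 for the frame with $\delta=1/N$.
2. Every rare user compares a type-0 item with a type-2 item. Every rare item is compared with a frame item by a type-2 user.
3. Some data point $(u_0;i_0,j_0)$ has $u_0$ and $i_0$ rare and $j_0$ of type 0.
4. No rare user or item occurs in two special data points.

Given their number, the frame data points are independent and uniform. Since $m\ge CN\log N$, events 1 and 2 fail with probability $O(1/N)$. Event 3 fails with probability at most
$$\exp(-cmn_0^2/N^2)\le C(m/N^2)^{1/5}.$$
A given data point is special and contains a given rare index with probability at most $Cn_0/N^2$. So event 4 fails with probability at most
$$2n_0(Cmn_0/N^2)^2\le C(m/N^2)^{1/5}.$$
Assume from now on that all four events hold.

**The start.** In the factorization (3), give item $i_0$ the parameter $s=-a$ and user $u_0$ the parameter $s'=-a$. All other rare users and items keep the value $a$. Scale by $h$, subtract row means, and let $Z^{\rm in}$ be the balanced factorization.

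Before centering, $O(N)$ entries change, each by at most $2ah$. Lemma A.2(3) gives $\|\Delta(Z^{\rm in})\|_F^2\le Cha^2$. So (5) holds, and $\mathcal E(Z^{\rm in})\le Ca^2/N$, as required.

The entry $(u_0,i_0)$ is unchanged. By event 4, every data point with a nonzero residual is lopsided and contains $u_0$ or $i_0$. Hence $m\mathcal L(Z^{\rm in})\lesssim(m/N)e^{-B}a^2=\rho^2$. By Lemma 5.2 and (6), along the path,

$$\sum_{k\text{ close}}d_k^2\lesssim\rho^2.\tag{8}$$

**The frame stays rigid.** Restrict $UV^T$ to the frame, subtract row means, and take the balanced factorization. Let $y$ be its squared distance $\|\Delta\|_F^2$ from the frame's ground truth. It is continuous along the path and initially zero.

Whenever $y\le1$, apply (1) and (2) for the frame, using $\|\Delta\|_{2,\infty}^2\le y$. They give
$$\frac1{m'}\sum_{k\text{ in frame}}d_k^2\ge\frac{ch}Ny-C\Big(\frac1{N^2}+\frac{\log N}m\Big)y^2\ge\frac{cy}{2N}.$$
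By (8), $y\lesssim\rho^2$, and in particular $y<1/2$. Continuity extends this to the whole path. Consequently **every** frame triple, observed or not, has $|d|\lesssim\rho$.

**The sign cannot change.** By event 2, choose data points $(u_0;j_2,j_0')$ and $(u_2;i_0,j)$. Here $j_2$ and $u_2$ have type 2, $j_0'$ has type 0, and $j$ is in the frame. Choose any user $u_1$ and item $j_1$ of type 1.

Let $M'$ have entries $z(u;i,j_0)/h$, with rows $u=u_1,u_2,u_0$ and columns $i=j_1,j_2,i_0$. It is singular, because the features are two-dimensional. We check that its seven non-favourite entries are within $O^*(\rho)$ of those of $M(a,a)$.

- The upper-left $2\times2$ block consists of frame triples.
- For entry $(2,3)$, add the observed close triple $(u_2;i_0,j)$ to the frame triple $(u_2;j,j_0)$.
- Entry $(3,3)$ is the observed close triple $(u_0;i_0,j_0)$.
- For entry $(3,2)$, note that the upper-left block has determinant $-1+O^*(\rho)$. So $U_{u_0}$ is a combination of $U_{u_1}$ and $U_{u_2}$ with coefficients $O^*(1)$. It follows that $|z(u_0;j_0',j_0)|\lesssim\rho$. Now add the observed close triple $(u_0;j_2,j_0')$.

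Since $\rho=Q^{-p}a^2$, Lemma 5.3 shows that $M'_{13}-K$ stays negative. Thus $|d(u_1;i_0,j_0)|\ge ah$ at every iterate, and the start is trapped. ∎

## D A Lower Bound on Error Amplification

This appendix proves Theorem 4.2, with the conventions of Section C.1.

### D.1 The Construction

Take $K=B-1$, so that $h=1$. Set
$$a^2=\min\{\varepsilon,e^{-B/2}\},\qquad \alpha=Q^{-p}a,\qquad \rho=\alpha a,\qquad \nu=Q^pe^{-B/2},\qquad \theta=\rho/\nu .$$
The hypothesis on $\varepsilon$ gives $a^2\ge Q^{2p}e^{-B}$. Hence

$$e^{-B}a^2\le\rho^2,\qquad e^{-2B}\le Q^{-2p}\rho^2,\qquad \rho\le\theta\le Q^{-2p},\qquad \theta e^{-B/2}=Q^{-p}\rho.\tag{9}$$

Use five equal user types, five equal item types, and the template

$$M^*=\begin{pmatrix}0&1&K+a&0\\1&K^{-2}&K^{-1}&0\\K+a&K^{-1}&1-a^2K^{-2}&0\\0&0&\nu&K\\0&\alpha&\nu+\alpha(K+a)&K\end{pmatrix}.$$

Row 5 equals row 4 plus $\alpha$ times row 1, so the rank is three. The matrix $M^*/K$ tends to a fixed matrix of rank three. As in Section C.2, the singular values of $X^*$ are of order $NB$, $R$ is of order $B$, and $\mu,\kappa\le C$.

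For the start, replace $a$ by $-a$ in the template, keep $\alpha$ and $\nu$, and take the balanced factorization. Lemma A.2 gives (5) and $\mathcal E(Z^{\rm in})\le Ca^2/B^2\le\varepsilon$. Two favourite entries change by $2a$, and entry $(5,3)$ changes by $2\rho$. By Lemma A.1(1) and (9), every triple has $\ell\le C\rho^2$ at the start.

### D.2 Passing to the Population Loss

Let $\bar{\mathcal L}=\mathbb E\mathcal L$. For either kind of outcome, it is $N/(N-1)$ times the mean of $\ell$ over independent uniform $u,i,j$. We claim that with probability at least $1-1/(2N)$,

$$\sup_{\mathcal C}|\mathcal L-\bar{\mathcal L}|\le e^{-2B}.\tag{10}$$

Each summand of $\mathcal L$ is 1-Lipschitz in $z$ and bounded by $7R$ in absolute value. The set $\mathcal C$ has an $e^{-3B}$-net in $\|\cdot\|_{2,\infty}$ with at most $e^{CNB}$ points. By Hoeffding's inequality, a deviation of $e^{-2B}/2$ at one point has probability at most $2\exp(-cme^{-4B}/B^2)$. A union bound proves (10).

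The degree bound also holds with probability at least $1-1/(2N)$. Assume both events. By Lemma 5.2, (9) and (10), the path and its limit points satisfy

$$\bar{\mathcal L}\le C\rho^2,\qquad \lambda\|Z^TDZ\|_F^2\le C\rho^2.\tag{11}$$

### D.3 Constraints Along the Path

Let $E=\bar M-M^*$, with $E_{b0}=0$. For each user type, put $z_b(i,j)=\langle\bar U_b,V_i-V_j\rangle$, with residual $d_b$. From here on, expectations are over independent uniform $i,j$.

Convexity and (11) give $\mathbb E\ell(z_b)\le C\rho^2$. Given item types $(l,l')$, the mean of $d_b$ is $E_{bl}-E_{bl'}$. From (6) we obtain

$$\mathbb E[d_b^2;\text{close}]\lesssim\rho^2,\qquad |E_{bl}|\lesssim\rho\ \text{ at non-favourite positions},\qquad \operatorname{Var}(z_b\mid l,l')\lesssim\rho^2.\tag{12}$$

The variance bound holds because pairs of items of the same type are always close. At favourite positions, $|E_{bl}|\lesssim e^{B/2}\rho\le Q^{-p}$. In particular $\bar M_{44}\ge1$.

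The first four rows of $\bar M$ have zero determinant. Expanding along column 4 shows that the upper-left $3\times3$ block has determinant $O^*(\rho)$. By Lemma 5.3 and continuity, $\bar M_{13}-K$ stays negative, so $|E_{13}|\ge a$.

The minor on rows and columns $1,2,4$ equals $-\bar M_{44}+O^*(\rho)$. Since $\bar M$ has rank at most three, its third column is a combination of columns $1,2,4$, with coefficients $\phi_1,\phi_2,\phi_4=O^*(1)$. Row 4 of this relation gives $|\phi_4|\lesssim\nu$.

Apply the same relation to row 5 minus row 4 minus $\alpha$ times row 1. This combination of rows vanishes on $M^*$, so it involves only entries of $E$. Writing
$$\zeta=\max\{|E_{bl}|:b\in\{4,5\},\ 1\le l\le3\},$$
we obtain

$$\rho\le\alpha|E_{13}|\lesssim\zeta+\alpha\rho+\nu\big(|E_{44}|+|E_{54}|\big).\tag{13}$$

At the start, the term $\zeta$ accounts for (13). We now show that it cannot do so in the limit.

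### D.4 Completing the Proof of Theorem 4.2

Let $W$ be a limit point of $(W^t)$, and let $Z=\mathcal P_{\mathcal H}W$. It suffices to prove $\theta^2\lesssim\mathcal E(Z)$, because
$$\theta^2=Q^{-4p}\min\{\varepsilon^2e^B,1\}.$$
We may therefore assume $\mathcal E(Z)\le\theta^2$, so that $\|\Delta\|_F\lesssim\theta\sqrt N$. Let $b\in\{4,5\}$ attain $\zeta$.

**A competitor.** The minor of $\bar M$ on rows $1,2,4$ and columns $1,2,3$ equals $-\nu+O^*(\rho)$, so its absolute value is at least $\nu/2$. By Cramer's rule and (12), there are $\pi_1,\pi_2,\pi_4=O^*(\theta)$ with
$$\pi_1\bar M_{1l}+\pi_2\bar M_{2l}+\pi_4\bar M_{4l}=-E_{bl}\qquad(l=1,2,3).$$
Put $Y=\pi_1\bar U_1+\pi_2\bar U_2+\pi_4\bar U_4$. Obtain $U'$ from $U$ by replacing every row of type $b$ by $\bar U_b+Y$.

The new rows have norm at most $\sqrt R+O^*(\theta)\le1.2\sqrt R$, so this replacement keeps $W$ in $\mathcal C$. Since $\Phi$ is constant on types, $\|U'-U\|_F\lesssim\theta\sqrt N$.

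**The competitor cannot be much better.** The function $\mathcal L$ is convex in $U$. With the stationarity in Lemma 5.2, this gives
$$\mathcal L(U',V)-\mathcal L(U,V)\ge-\lambda\|Z^TDZ\|_F\,\|U\|_F\,\|U'-U\|_F .$$
By (11) and admissibility, $\lambda\|Z^TDZ\|_F\le Ce^{-B/2}\rho/N$. Also $\|U\|_F\lesssim\sqrt N$. Using (9) and (10), we conclude that

$$\bar{\mathcal L}(U,V)-\bar{\mathcal L}(U',V)\lesssim Q^{-p}\rho^2.\tag{14}$$

**The competitor gains about $\zeta^2$.** By convexity, replacing the type-$b$ rows by $\bar U_b$ does not increase $\bar{\mathcal L}$. Adding $Y$ then changes $z_b$ by $v=\pi_1z_1+\pi_2z_2+\pi_4z_4$. We have $|v|\lesssim\theta$, and in particular $|v|\le1$.

On lopsided pairs, the Lipschitz bound on $\log g'$ gives
$$\ell(z_b+v)-\ell(z_b)\le|\ell'(z_b)||v|+2g'(z_b)v^2 .$$
By Lemma A.1(3) and (9), the total contribution of these pairs is
$$\lesssim\theta(\rho^2+e^{-B/2}\rho)+\theta^2(e^{-B}+\rho^2)\lesssim Q^{-p}\rho^2 .$$

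Now condition on a close pair of types $(l,l')$, and let $\bar d=E_{bl}-E_{bl'}=O^*(\rho)$. By construction $\mathbb Ev=-\bar d$, and (12) gives $\operatorname{Var}v\lesssim\theta^2\rho^2$. Moreover,
$$\ell'(z_b)=g'(z^*)d_b+O(d_b^2),\qquad |\ell'(z_b)|\le|d_b|/4,\qquad g'(z^*)\ge g'(1)>1/6 .$$
Therefore
$$\mathbb E\big[\ell(z_b+v)-\ell(z_b)\big]\le\mathbb E\Big[\ell'(z_b)v+\frac{v^2}8\Big]\le-\frac{\bar d^{\,2}}{24}+O^*(\theta\rho^2).$$

One of the close pairs $(l,0)$ has $|\bar d|=\zeta$. Summing over pairs of types gives
$$\bar{\mathcal L}(U',V)-\bar{\mathcal L}(U,V)\le-c\zeta^2+O^*(Q^{-p}\rho^2).$$
Comparison with (14) yields $\zeta\lesssim Q^{-p/2}\rho$.

For large $p$, the terms $\zeta$ and $\alpha\rho$ in (13) can now be absorbed into its left side. Hence $\theta=\rho/\nu\lesssim|E_{44}|+|E_{54}|$. Finally, Cauchy–Schwarz and Lemma A.2(4) give
$$|E_{44}|+|E_{54}|\le C\|UV^T-X^*\|_F/N\lesssim\sqrt{\mathcal E(Z)} .$$
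Thus $\theta^2\lesssim\mathcal E(Z)$ at every limit point. Since $\mathcal C$ is compact, the theorem follows. ∎

## E Proof of the Upper Bounds

This appendix proves Theorem 4.3. Work on the event of Lemma 5.1. For $Z\in\mathcal P_{\mathcal H}\mathcal C$, put $x=\mathcal E(Z)$ and $F=\gamma\sigma_r^{*2}$.

We have $\|\Delta\|_{2,\infty}^2\le\min\{x\sigma_r^*,16R\}$ and $R\le2\mu r\kappa\sigma_r^*/n$. So (1) gives, for an absolute constant $C_1$,
$$\mathcal Q+\gamma\|\Delta\|_F^4\le Fx\psi(x),\qquad \psi(x)=C_1\Big(x+\frac{n^2\Lambda}m\min\Big\{x,\frac{\mu r\kappa}n\Big\}\Big).$$
By (4), $\ell\ge\xi_0d^2$. Since $\lambda=\xi_0\gamma$, inequality (2) yields

$$f(Z)\ge\xi_0Fx\big(\tfrac14-\psi(x)\big).\tag{15}$$

The derivative of $z_k$ in direction $\Delta$ is $d_k+q_k$. By Lemma A.1(2), $\ell'(z_k)(d_k+q_k)\ge\ell(z_k)-q_k^2/8$. With $G=Z^TDZ$, the derivative of the regularizer in the same direction is
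$$\frac\lambda2\langle G,G+\Delta^TD\Delta\rangle\ge\frac\lambda4\|G\|_F^2-\frac\lambda4\|\Delta\|_F^4 .$$
Together these give $\langle\nabla f,\Delta\rangle\ge f-\frac12Fx\psi(x)$.

Let $x_t=\mathcal E(Z^t)$ and $y_t=\mathcal E(W^t)$. All the points $Z^*O$ lie in $\mathcal C\cap\mathcal H$. Hence $y_0\le\varepsilon$ and $\sigma_r^*y_t=\sigma_r^*x_t+\|W^t-Z^t\|_F^2$. Nonexpansiveness of $\mathcal P_{\mathcal C}$ and the bound $\eta\|\nabla f\|_F^2\le f$ now give

$$\begin{aligned}\sigma_r^*y_{t+1}&\le\sigma_r^*x_t-\eta\big(f(Z^t)-Fx_t\psi(x_t)\big)\\&\le\sigma_r^*y_t-\eta\big(\Psi(W^t)-Fx_t\psi(x_t)\big).\end{aligned}\tag{16}$$

**Parts (a) and (b).** In both cases the hypotheses give $\psi(\varepsilon)\le\xi_0/16$. If $x_t\le\varepsilon$, then (15) and the first line of (16) give
$$x_{t+1}\le y_{t+1}\le(1-\eta\xi_0\gamma\sigma_r^*/8)\,x_t .$$
The claims follow by induction.

**Part (c).** Here $\psi(x)\le C_1x+\xi_0/32$. If $y_t$ never increases, there is nothing to prove. Otherwise, let $T$ be the first index with $y_{T+1}>y_T$. Then $x_t\le\varepsilon$ for $t\le T$, and (16) forces $\Psi(W^T)\le F\varepsilon\psi(\varepsilon)$.

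By Lemma 5.2, $f\le F\varepsilon\psi(\varepsilon)$ on the rest of the path. Wherever $x\le1/(16C_1)$ on that part, (15) gives
$$x\le\frac{8\varepsilon\psi(\varepsilon)}{\xi_0}\le\frac\varepsilon4+\frac{8C_1\varepsilon^2}{\xi_0}.$$
For $\varepsilon\le c\sqrt{\xi_0}$, the right side is strictly below $1/(16C_1)$. By continuity, the bound therefore holds on the whole remaining path. ∎

**Least squares.** The loss $\ell=d^2/8$ satisfies Lemma A.1(2) with equality. It also has $\ell''=1/4$ and, by (4), $|\ell'|\le2R$. So the proof of Lemma 5.2 applies to it. The argument above then goes through with $\xi_0=1/8$, as claimed in Section 4.
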